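\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Flow Matching at a Fixed Time:\\ A Square-Root Law for Generator-to-Velocity Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy latent model of Flow Matching, the population velocity depends on the generator in a Lipschitz way, with a dimension-free constant, once the error is integrated over time. We ask whether the integration is necessary, and show that it is. At a prescribed time, the best constant for the squared error grows as the square root of an effective dimension: the smallest of the ambient dimension, the signal-to-noise ratio, and a latent entropy. We determine the entire modulus of continuity over H\"older generators, up to constants. The upper bound follows from an inequality for arbitrary laws on $\R^D$. After Gaussian smoothing with variance $s$, their relative Fisher information is at most $C_p\sqrt D\,W_p^2/s^2$ for every $p>2$. No regularity of either law is required, the factor $\sqrt D$ is optimal, and the inequality fails at $p=2$.
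\end{abstract}

\section{Introduction}

Flow Matching (FM) fits a velocity field by regression at randomly drawn times \citep{lipman,liu}. Its error is therefore usually measured by an integral over time. A numerical sampler, however, evaluates the field at finitely many times, and a denoiser uses only one. An integrated bound gives no control at any of them.

\citet{hao} analyze FM for targets $g(U)+\sigma\xi$, where $U$ is uniform on $[0,1]^d$, the generator $g$ is $\beta$-H\"older, and $\xi$ is standard Gaussian in $\R^D$. This model was studied for score matching by \citet{yakovlev}. The link between generators and their population velocities is Proposition~3.2 of \citet{hao}:
\begin{equation}
 \int_0^1\|v_g(\cdot,t)-v_{g'}(\cdot,t)\|_{L^2(\pi_t^g)}^2\,dt
 \le\frac{\pi}{4\sigma}\|g-g'\|_{L^\infty}^2 .
 \label{eq:integrated}
\end{equation}
Here $\pi_t^g$ is the law of the interpolant. The velocity has the form $a_tx+b_tm_t^g(x)$, where $m_t^g$ is a posterior mean, and the constant $\pi/(4\sigma)$ is exactly $\int_0^1b_t^2\,dt$. So \eqref{eq:integrated} says that $g\mapsto m_t^g$ is a contraction \emph{on average over time}. It is also the only step of their approximation argument that needs the time integral. Does it hold, up to a constant, at each time?

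We show that it does not, and identify what is lost. Let $\lambda_t$ be the signal-to-noise ratio at time $t$ and $H$ the H\"older radius. The best constant in
\[
 \|m_t^g-m_t^{g'}\|_{L^2(\pi_t^g)}^2\le C_t\|g-g'\|_{L^\infty}^2
\]
satisfies
\[
 C_t\asymp_{d,\beta}\sqrt{1\vee\min\Bigl\{D,\ \lambda_t,\ \frac d\beta\log\bigl(H\sqrt{D\lambda_t}\bigr)\Bigr\}},
\]
with universal constants once $H\sqrt{D\lambda_t}$ is large in terms of $(d,\beta)$. The latent structure, which plays no role in \eqref{eq:integrated}, thus governs stability at a fixed time when the noise is small and the ambient dimension is large.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Fixed-time stability of the velocity.}
We give matching upper and lower bounds at every time and every perturbation size (Theorem~\ref{thm:latent}). As a consequence, the network of \citet{hao} approximates the velocity at each time separately (Corollary~\ref{cor:network}).

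\item \textbf{A transport bound for relative Fisher information.}
We bound the relative Fisher information of two arbitrary Gaussian location mixtures by the squared Wasserstein distance of their mixing laws, times the square root of an effective dimension (Theorem~\ref{thm:upper}).

\item \textbf{Optimality.}
The resulting factor $\sqrt{Dp/(p-2)}$ has the right order jointly in $D$ and $p$ for $p\ge2+1/D$. No Lipschitz bound holds in $W_2$, even in the plane. For $W_\infty$ perturbations of intermediate size we find the exact constant, $1/(2\sqrt\pi)$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Other Related Work}

\paragraph{Mismatched denoising.}
The integral of the excess error of a mismatched denoiser over the signal-to-noise ratio is twice a relative entropy \citep{verdu}. This identity underlies \eqref{eq:integrated}. The integrand is a relative Fisher information, which need not be monotone along the heat flow \citep{wibisono}, so its values cannot be read off from its integral. The closest fixed-time result we know is that of \citet{chewi}, who bound it in terms of $W_2$ when one of the two laws is sufficiently regular. For general priors, empirical Bayes theory bounds the error of a regularized rule by a squared Hellinger distance, with logarithmic losses and a factor at least linear in $D$ \citep{jiang,saha}. \citet{wolf} compare the laws of the outputs of two denoisers, up to an additive noise term. To our knowledge, neither an unconditional Lipschitz bound nor the square-root dependence was known.

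\paragraph{Borrowed techniques.}
Our upper bound combines Gaussian integration by parts \citep{stein} with the noise splitting used in data fission \citep{leiner}. The lower bounds use random codes near capacity. The jump of their estimation error is studied by \citet{merhav}, and the square-root width of the decoding transition is channel dispersion \citep{ppv}. One construction uses the unconstrained codes of \citet{poltyrev}.

\section{Problem Setup and Preliminaries}

\subsection{Notation and conventions}

The Euclidean norm is $\|\cdot\|$, and $\|g\|_{L^\infty}=\sup_u\|g(u)\|$. We write $\phi$ for the standard Gaussian density, $W_p$ for the Wasserstein distance, and $x_\pm=\max\{\pm x,0\}$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal unless a subscript says otherwise. We use the entropy inequality
\begin{equation}
 \E_QF\le\KL(Q\,\|\,P)+\log\E_Pe^F .
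 \label{eq:entropy}
\end{equation}

\subsection{Generators and velocities}

Let $\mathcal G$ be the class of \citet{hao}. It consists of the maps $g:[0,1]^d\to\R^D$ with $\|g\|_{L^\infty}\le1$ such that, in each coordinate, the derivatives of orders $1,\dots,\lfloor\beta\rfloor$ are bounded by $H$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $H$ for the maximum norm.

Fix $0<\sigma<1$. Let $X_t=(1-t)X_0+t(g(U)+\sigma\xi)$, where $X_0$ is standard Gaussian and $X_0,U,\xi$ are independent, and let $\pi_t^g$ be its law. Put
\[
 q_t=(1-t)^2+\sigma^2t^2,\qquad a_t=\frac{t\sigma^2-(1-t)}{q_t},\qquad
 b_t=\frac{1-t}{q_t},\qquad \lambda_t=\frac{t^2}{q_t}.
\]
By \citet[Lemma~2.1]{hao}, the population velocity is $v_g(x,t)=a_tx+b_tm_t^g(x)$, with $m_t^g(x)=\E[g(U)\mid X_t=x]$.

\subsection{Regret and effective dimension}

For a law $\mu$ on $\R^D$, let $p_\mu=\mu*\phi$. The posterior mean under unit Gaussian noise is $m_\mu(y)=y+\nabla\log p_\mu(y)$. The regret of using the prior $\nu$ in place of $\mu$ is
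\[
 \cR(\mu,\nu):=\int\|m_\mu-m_\nu\|^2p_\mu=\int\Bigl\|\nabla\log\frac{p_\mu}{p_\nu}\Bigr\|^2p_\mu ,
\]
the relative Fisher information $I(p_\mu\,\|\,p_\nu)$. The variable $X_t/\sqrt{q_t}$ is $\sqrt{\lambda_t}\,g(U)$ plus unit Gaussian noise. Hence, if $\mu$ and $\nu$ are the laws of $\sqrt{\lambda_t}\,g(U)$ and $\sqrt{\lambda_t}\,g'(U)$,
\begin{equation}
 \|v_g(\cdot,t)-v_{g'}(\cdot,t)\|_{L^2(\pi_t^g)}^2=\frac{b_t^2}{\lambda_t}\,\cR(\mu,\nu),\qquad 0<t<1.
 \label{eq:reduction}
\end{equation}

\begin{definition}[Effective dimension]
\label{def:eff}
A set $T\subset\R^D$ has effective dimension at most $\cD$, where $\cD\ge1$, if it lies within distance $\rho$ of a union of $N$ affine subspaces of dimension at most $\ell$, with $\log N+\ell+\rho^2\le\cD$.
\end{definition}

For example, one may take $\cD=D$ for any set, $\cD=1\vee\rho^2$ for a ball of radius $\rho$, and $\cD=1\vee\log N$ for $N$ points.

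\section{Fixed-Time Stability of the Population Velocity}

For $t\in(0,1)$, set
\[
 \Lambda_t:=H\sqrt{D\lambda_t},\qquad
 \cD_t:=1\vee\min\Bigl\{D,\ \lambda_t,\ \frac d\beta\log\Lambda_t\Bigr\}.
\]

\begin{theorem}[Fixed-time modulus of continuity]
\label{thm:latent}
For every $t\in(0,1)$ and $\eta\in(0,1]$,
\[
 \sup_{\substack{g,g'\in\mathcal G\\ \|g-g'\|_{L^\infty}\le\eta}}
 \|v_g(\cdot,t)-v_{g'}(\cdot,t)\|_{L^2(\pi_t^g)}^2
 \asymp_{d,\beta}
 b_t^2\Bigl(\eta^2+\min\Bigl\{\eta^2\sqrt{\cD_t},\ \frac{\cD_t}{\lambda_t}\Bigr\}\Bigr).
\]
There is $\Lambda_*=\Lambda_*(d,\beta)$ such that both constants are universal when $\Lambda_t\ge\Lambda_*$. The upper bound holds for all $\eta>0$ and all measurable $g'$ with $\|g-g'\|_{L^\infty}\le\eta$.
\end{theorem}

Appendix~\ref{app:latent} derives this from the results of Section~\ref{sec:fisher}. The factor $\sqrt{\cD_t}$ is unbounded as $\sigma\to0$ and $D\to\infty$, even for curves. This is compatible with \eqref{eq:integrated} because the extremal pair depends on $t$. For a given pair, Markov's inequality shows that the times at which the squared error exceeds $Ab_t^2\eta^2$ carry at most a fraction $1/A$ of the measure $b_t^2\,dt$.

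\paragraph{Approximation at every time.}
Since $g'$ need not be continuous, the upper bound applies to piecewise polynomial surrogates.

\begin{corollary}[Time-uniform neural approximation]
\label{cor:network}
Let $g\in\mathcal G$, and let $v_\theta$ be the ReLU velocity constructed in \citet[Theorem~3.1]{hao} at an admissible resolution $\omega$. For every $t\in(0,1)$,
\[
 \|v_\theta(\cdot,t)-v_g(\cdot,t)\|_{L^2(\pi_t^g)}^2
 \lesssim_{d,\beta}b_t^2\,D\bigl(1+H^2\sqrt{\cD_t}\bigr)\,\omega^{2\beta}.
\]
\end{corollary}

The same network therefore serves every distribution of training times, including a discrete grid, at the price of the square root of a logarithm.

\section{Relative Fisher Information and Transport}
\label{sec:fisher}

For $2\le p\le\infty$ and $\eps>0$, define
\[
 \kappa:=\min\Bigl\{\frac p{p-2},\ \log\Bigl(e+\frac1\eps\Bigr)\Bigr\},
\]
where $p/(p-2)$ is $\infty$ at $p=2$ and $1$ at $p=\infty$. Note that $1\le\kappa\le3$ whenever $p\ge3$.

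\subsection{Upper bound}

\begin{theorem}[Square-root stability of posterior means]
\label{thm:upper}
Let $\mu$ and $\nu$ be concentrated on a common set $T$ of effective dimension at most $\cD$. If $W_p(\mu,\nu)\le\eps$, then
\[
 \cR(\mu,\nu)\lesssim\min\bigl\{(\sqrt{\kappa\cD}+\kappa)\,\eps^2,\ \cD+\eps^2\bigr\}.
\]
\end{theorem}

Taking $T=\R^D$ and rescaling gives, for all laws $\mu,\nu$, all $s>0$ and all $p>2$,
\[
 I\bigl(\mu*\mathcal N(0,sI_D)\,\big\|\,\nu*\mathcal N(0,sI_D)\bigr)\le C_p\sqrt D\,\frac{W_p^2(\mu,\nu)}{s^2}.
\]

The proof uses a pilot estimator. Let $\widehat x(y)$ be a nearest point to $y$ in the union of subspaces from Definition~\ref{def:eff}, with ties broken by index.

\begin{lemma}[Pilot estimator]
\label{lem:pilot}
Let $x\in T$ and let $Z,Z'$ be independent standard Gaussian vectors. Put
\[
 V=\|\widehat x(x+Z+Z')-x\|,\qquad S_x=\langle\widehat x(x+Z+Z')-x,\,Z-Z'\rangle .
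\]
Then $\E S_x=0$ and, for $j\ge1$ and $0\le\tau\le1/12$,
\[
 \E e^{V^2/128}\le e^{\cD},\quad
 \|V\|_{L^j}\lesssim\sqrt{\cD+j},\quad
 \|S_x\|_{L^j}\lesssim\sqrt{j\cD}+j,\quad
 \E e^{\tau|S_x|}\le2e^{128\tau^2\cD}.
\]
\end{lemma}

Let $(X,X')$ be an optimal coupling for $W_p(\mu,\nu)$, independent of $(Z,Z')$, and put $h=X'-X$. We consider two laws for $(X,X',Y,\widetilde Y)$. Under $P$ we set $Y=X+Z$, under $P'$ we set $Y=X'+Z$, and under both $\widetilde Y=Y+Z'$. Define
\[
 f=\log\frac{p_\mu}{p_\nu}(Y),\qquad dQ=e^f\,dP',\qquad
 S=\langle\widehat x(\widetilde Y)-X,\ 2Y-\widetilde Y-X\rangle ,
\]
and define $S'$ in the same way with $X'$ in place of $X$. Given $(X,X')$, Lemma~\ref{lem:pilot} applies to $S$ under $P$ and to $S'$ under $P'$.

\begin{lemma}[Gradient-free form of the regret]
\label{lem:identity}
We have $\cR(\mu,\nu)\lesssim\cD+\E\|h\|^2$ and
\begin{equation}
 \cR(\mu,\nu)=\E_{P'}[e^fS']-\E_P[fS].
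 \label{eq:identity}
\end{equation}
\end{lemma}

\paragraph{Proof sketch.}
A direct estimate of $m_\mu-m_\nu$ by Cauchy--Schwarz costs the posterior variance, which can be of order $\cD$. In \eqref{eq:identity}, the dimension enters only through $S$ and $S'$, which appear linearly and have size $\sqrt{\cD}$. The terms of first order in the perturbation cancel between the two expectations. A truncation of $f$ makes this cancellation usable for displacements of any size. The details are in Appendix~\ref{app:upper}.

\subsection{Optimality}

Let $\cM_{D,p}(\eps)$ be the supremum of $\cR(\mu,\nu)$ over laws on $\R^D$ with $W_p(\mu,\nu)\le\eps$.

\begin{theorem}[Sharpness]
\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa\le3D$, and in particular whenever $p\ge2+1/D$, then
\[
 \cM_{D,p}(\eps)\asymp\eps^2+\min\{\eps^2\sqrt{\kappa D},\ D\}.
\]
\item[(b)] If $\eps\to\infty$ and $\eps^4/D\to0$, then
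\[
 \cM_{D,\infty}(\eps)=\Bigl(\frac1{2\sqrt\pi}+o(1)\Bigr)\eps^2\sqrt D .
\]
\item[(c)] If $D\ge2$ and $\eps\le1/2$, then $\cM_{D,2}(\eps)\gtrsim\eps^2\sqrt{\log(1/\eps)}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Mix a diffuse background in $\R^k$ with a random code drawn from it, at a rate close to capacity. The log-likelihood of the transmitted codeword fluctuates on the scale $\sqrt k$. With probability of order $1/\sqrt k$, the posterior is therefore split between that codeword and the background, whose posterior means are $\sqrt k$ apart. Moving the code by $\eps\le1$ in a new coordinate changes the split by order $\eps$. The regret is then of order $k^{-1/2}\cdot\eps^2k$. Appendix~\ref{app:lower} gives the constructions.

\section{Discussion and Conclusion}

The dimension-free constant in \eqref{eq:integrated} depends on averaging over time. At a single time, an observation can lie near a decoding threshold, where a small change of the generator moves the posterior mean a long way. Such observations are rare enough that the loss is only the square root of the effective dimension. Under latent structure this reduces $\sqrt D$ to $\sqrt{(d/\beta)\log\Lambda_t}$.

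Some questions remain. We do not determine $\cM_{D,p}(\eps)$ when $\kappa>3D$, a regime in which $p<2+1/D$ and $\eps$ is exponentially small in $D$. The exact constant in Theorem~\ref{thm:sharp}(b) is proved only in the stated range. Finally, our results concern population velocities and their approximation. They do not give a fixed-time guarantee for a minimizer of the time-integrated empirical loss.

\appendix

\section{Proofs for the Upper Bound}
\label{app:upper}

Throughout this appendix, write
\[
 L=\frac{dP'}{dP}=\exp\bigl(\langle h,Y-X\rangle-\|h\|^2/2\bigr),\qquad w=\log\frac{dQ}{dP}=f+\log L .
\]
Then $\E_P[L\mid Y]=e^{-f}$ and $\E_Pe^{-f}=\E_Pe^w=1$. The pair $(Y,\widetilde Y)$ has the same law under $Q$ as under $P$. By data processing,
\begin{equation}
 K:=\E_Pf=\KL(Q\,\|\,P')\le\KL(P\,\|\,P')=\tfrac12\E\|h\|^2\le\tfrac12\eps^2 .
 \label{eq:K}
\end{equation}
Given $(X,X')$, the variable $\log L$ is Gaussian with variance $\|h\|^2$. Its mean is $-\|h\|^2/2$ under $P$ and $\|h\|^2/2$ under $P'$. In particular, on $\{\|h\|\le1\}$ the conditional $L^4(P)$ norms of $L-1$ and $\log L$ are at most $C\|h\|$.

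\subsection{Proof of the stability theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $\cD+\eps^2$ is part of Lemma~\ref{lem:identity}. For the other bound, let $\bar f$ be $f$ clipped to $[-1,1]$. Put $r=2+2/\kappa\in(2,4]$, so that $r/2$ and $\kappa+1$ are conjugate exponents, and put $A=\E(\|h\|\wedge1)^r$. We claim that
\begin{equation}
 A^{2/r}\lesssim\eps^2 .
 \label{eq:A}
\end{equation}
If $\kappa=p/(p-2)$, this holds because $r=4-4/p\le p$. Otherwise $1/\eps\le e^\kappa$, and $A\le\eps^2$ gives $A^{2/r}\le\eps^2\eps^{-2/(\kappa+1)}\le e^2\eps^2$.

\medskip\noindent\textbf{Step 1: Moments of the likelihood ratios.}
Let $\Theta=(w-\frac12)_++(-f-1)_+$. We show that
\begin{equation}
 \|\bar f\|_{L^r(P)}^2+\|\Theta\|_{L^{r/2}(P)}+\E_P[\bar f^2f_+]\lesssim\eps^2 .
 \label{eq:moments}
\end{equation}
The function $\psi(x)=|x|^r\wedge|x|$ satisfies $\psi(x+y)\le16|x|^r+2|y|$. Apply this to
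\[
 e^{-f}-1=\E_P[(L-1)\mathbf 1_{\{\|h\|\le1\}}\mid Y]+\E_P[(L-1)\mathbf 1_{\{\|h\|>1\}}\mid Y].
\]
Jensen's inequality and $\E_P[|L-1|\mid X,X']\le2$ give $\E_P\psi(e^{-f}-1)\lesssim A$. Both $|\bar f|^r$ and $(-f-1)_+^{r/2}$ are at most $C\psi(e^{-f}-1)$, so their expectations are at most $CA$.

Next, $(w-\frac12)_+^{r/2}\le Ce^w\mathbf 1_{\{w>1/2\}}$. Splitting according to whether $f>1/4$, we get
\[
 \E_P(w-\tfrac12)_+^{r/2}\lesssim Q(w>\tfrac12)\le P(f>\tfrac14)+e^{1/4}P'(\log L>\tfrac14)\lesssim A .
\]
The last step is Markov's inequality, applied to $|\bar f|^r$ and, on $\{\|h\|\le1\}$, to $|\log L|^r$. With \eqref{eq:A}, this bounds the first two terms in \eqref{eq:moments}. For the third, $\bar f^2f_+\le C(e^{-f}-1+f)$, and the right side has expectation $CK$.

\medskip\noindent\textbf{Step 2: Decomposition.}
Since $\E_{P'}S'=0$, identity \eqref{eq:identity} becomes
\[
 \cR(\mu,\nu)=\underbrace{\E_{P'}[(e^f-1-\bar f)S']}_{J_1}
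 +\underbrace{\E_P[\bar f\,(LS'-S)]}_{J_2}
 -\underbrace{\E_P[(f-\bar f)S]}_{J_3}.
\]

\medskip\noindent\textbf{Step 3: The quadratic term.}
Checking the ranges $f<-1$, $|f|\le1$ and $f>1$ shows that $|e^f-1-\bar f|\le Ce^f\bar f^2$. Thus $|J_1|\lesssim\E_Q[\bar f^2|S'|]$. Put $\tau=\frac1{12}\min\{1,\sqrt{\kappa/\cD}\}$ and $\Xi=\tau|S'|-f$. By Lemma~\ref{lem:pilot},
\[
 \E_Qe^\Xi=\E_{P'}e^{\tau|S'|}\le2e^\kappa ,
\]
so $\|\Xi_+\|_{L^{\kappa+1}(Q)}\lesssim\kappa$. H\"older's inequality and \eqref{eq:moments} yield
\[
 \tau\,\E_Q[\bar f^2|S'|]\le\E_P[\bar f^2f_+]+\|\bar f\|_{L^r(P)}^2\|\Xi_+\|_{L^{\kappa+1}(Q)}\lesssim\kappa\eps^2 .
\]
Hence $|J_1|\lesssim(\sqrt{\kappa\cD}+\kappa)\eps^2$.

\medskip\noindent\textbf{Step 4: The first-order cancellation.}
Under $P$,
\[
 S'-S=\|h\|^2-\langle h,Z-Z'\rangle-\langle h,\widehat x(\widetilde Y)-X\rangle .
\]
Condition on $(X,X')$. If $\|h\|\le1$, write $LS'-S=(L-1)S+L(S'-S)$. The fourth-moment bounds for $L-1$ and those in Lemma~\ref{lem:pilot} show that its conditional $L^2(P)$ norm is at most $C\|h\|\sqrt{\cD}$. If $\|h\|>1$, its conditional $L^1(P)$ norm is at most the sum of the conditional means of $|S'|$ under $P'$ and of $|S|$ under $P$. This sum is at most $C\sqrt{\cD}$. Since $|\bar f|\le1$,
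\[
 |J_2|\lesssim\sqrt{\cD}\,\bigl(\|\bar f\|_{L^2(P)}\,\eps+P(\|h\|>1)\bigr)\lesssim\sqrt{\cD}\,\eps^2 .
\]

\medskip\noindent\textbf{Step 5: The truncation error.}
From $f=w-\log L$ we obtain $|f-\bar f|\le\Theta+(-\log L-\frac12)_+$. Given $(X,X')$, the last summand has $L^2(P)$ norm at most $C\|h\|^2$. To see this, bound it by $(\log L)^2$ when $\|h\|\le1$ and by $|\log L|$ otherwise. Therefore
\[
 |J_3|\le\|\Theta\|_{L^{r/2}(P)}\|S\|_{L^{\kappa+1}(P)}+C\sqrt{\cD}\,\E\|h\|^2\lesssim(\sqrt{\kappa\cD}+\kappa)\eps^2 .
\]
Adding the three bounds completes the proof.
\end{proof}

\subsection{The pilot estimator and the identity}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $A_1,\dots,A_N$ be the affine subspaces and put $W=Z+Z'$. Let $M$ be the largest norm of the projections of $W$ onto the linear spans of the sets $A_i-x$. These spans have dimension at most $\ell+1$. Choose $x_0\in\bigcup_iA_i$ with $\rho_0=\|x-x_0\|\le\rho$. Expanding
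\[
 \|\widehat x(x+W)-x-W\|^2\le\|x_0-x-W\|^2
\]
gives $V^2\le\rho_0^2+2M(V+\rho_0)$, and hence $V\le\rho+2M$. Since $W\sim\mathcal N(0,2I_D)$,
\[
 \E e^{V^2/64}\le e^{\rho^2/32}\,\E e^{M^2/8}\le e^{\rho^2/32}N2^{(\ell+1)/2}\le e^{2\cD}.
\]
Jensen's inequality gives $\E e^{V^2/128}\le e^{\cD}$, and the moment bound for $V$ follows.

The vector $Z-Z'$ is independent of $W$. So, given $W$, the variable $S_x$ is $\mathcal N(0,2V^2)$. This gives its mean and moments. Finally, $\E e^{\tau|S_x|}\le2\E e^{\tau^2V^2}\le2e^{128\tau^2\cD}$ by Jensen's inequality, because $128\tau^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Write $\widehat x=\widehat x(\widetilde Y)$. Given $(Y,\widetilde Y)$, the mean of $X$ under $P$ is $m_\mu(Y)$, and the mean of $X'$ under $Q$ is $m_\nu(Y)$. By Jensen's inequality,
\[
 \cR(\mu,\nu)\le2\E_P\|\widehat x-X\|^2+2\E_Q\|\widehat x-X'\|^2 .
\]
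Lemma~\ref{lem:pilot} and \eqref{eq:entropy} bound these two expectations by $128\cD$ and $128(\cD+K)$. With \eqref{eq:K}, this proves the first claim.

Under $P$ we have $Y=\frac12(X+\widetilde Y)+\frac12(Z-Z')$, where $Z-Z'\sim\mathcal N(0,2I_D)$ is independent of $(X,\widetilde Y)$. Condition on $(X,\widetilde Y)$ and integrate by parts in the direction $\widehat x-X$. This gives
\[
 \E_P[fS]=\E_P\langle\nabla f,\widehat x-X\rangle=\E_P\langle\nabla f,\widehat x-m_\mu(Y)\rangle .
\]
The same argument under $P'$, applied to $e^f$, gives
\[
 \E_{P'}[e^fS']=\E_Q\langle\nabla f,\widehat x-X'\rangle=\E_P\langle\nabla f,\widehat x-m_\nu(Y)\rangle .
\]
Subtracting and using $\nabla f=m_\mu-m_\nu$ proves \eqref{eq:identity}.

It remains to check that these expectations converge absolutely, which also justifies the integrations by parts. For the inner products, use Cauchy--Schwarz and the first paragraph. Next, $\E_Q|S'|<\infty$ by \eqref{eq:entropy}. Finally, $|f|\le f_-+w_++|\log L|$. Here $f_-$ and $w_+$ have exponential tails under $P$, and $\E_P|S\log L|\lesssim\sqrt{\cD}\,\E(\|h\|+\|h\|^2)$.
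\end{proof}

\section{Proofs for Optimality}
\label{app:lower}

\subsection{Mixtures of a background and a code}

Let $\mu_0$ be a law on $\R^k$, the background. Let $\mu_1$ be the empirical measure of codewords $x_1,\dots,x_N\in\R^k$, and put $\mu=\delta\mu_0+(1-\delta)\mu_1$. Define the posterior odds and the gap between the posterior means by
\[
 O(y)=\frac{(1-\delta)p_{\mu_1}(y)}{\delta p_{\mu_0}(y)},\qquad \Delta(y)=m_{\mu_1}(y)-m_{\mu_0}(y).
\]
Regard $\mu$ as a law on $\R^k\times\{0\}\subset\R^{k+1}$. For $i\in\{0,1\}$, let $\nu_i$ be obtained by moving the component $\mu_i$ by $a>0$ in the last coordinate. Then $W_\infty(\mu,\nu_1)\le a$ and $W_p(\mu,\nu_0)\le a\delta^{1/p}$.

At an observation $(y,z)\in\R^k\times\R$, put $L=e^{az-a^2/2}$. The odds become $OL$ under $\nu_1$ and $O/L$ under $\nu_0$. Keeping only the first $k$ coordinates of the posterior means, we get
\begin{align}
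 \cR(\mu,\nu_1)&\ge\E\Bigl[\Bigl(\frac{O(1-L)}{(1+O)(1+OL)}\Bigr)^2\|\Delta\|^2\Bigr],\label{eq:movecode}\\
 \cR(\mu,\nu_0)&\ge\E\Bigl[\Bigl(\frac{O(1-L)}{(1+O)(O+L)}\Bigr)^2\|\Delta\|^2\Bigr],\label{eq:moveback}
\end{align}
where $y\sim p_\mu$ on $\R^k$ and $z\sim\mathcal N(0,1)$ are independent.

We draw the codewords independently from $\mu_0$. By exchangeability, the average over codebooks of the expectation of a nonnegative quantity under $y\sim p_\mu$ is at least $1-\delta$ times its expectation under $y=x_1+Z$. Some codebook does at least as well as the average.

\paragraph{A binary code.}
The first construction has bounded support and small entropy.

\begin{lemma}[Binary code near capacity]
\label{lem:binary}
There is a universal $k_0$ with the following property. Let $k\ge k_0$ and $0<a\le k^{1/4}$. Let $\mu_0$ be uniform on $\{\pm1\}^k$ and let $\delta=1/2$. There are a power of two $N\le2^k$ and codewords in $\{\pm1\}^k$ such that
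\[
 E=\bigl\{y:\ 1\le O(y)\le Ce^{a^2/2},\ \|\Delta(y)\|\ge c\sqrt k\bigr\}
 \quad\text{satisfies}\quad
 \int_Ep_\mu\gtrsim\frac{1+a^2}{\sqrt k}.
\]
Consequently $\cR(\mu,\nu_1)\gtrsim a^2\sqrt k$.
\end{lemma}

\begin{proof}
Here $m_{\mu_0}(y)=\tanh y$ coordinatewise, and
\[
 \imath(x,y):=\log\frac{\phi(y-x)}{p_{\mu_0}(y)}=\sum_{l=1}^k\log(1+x^{(l)}\tanh y^{(l)})\le k\log2 .
\]
For $Y=x_1+Z$, the summands of $\imath(x_1,Y)$ are independent and identically distributed, with mean $I_0>0$ and finite variance. Let $\vartheta=\E\tanh(1+Z^{(1)})<1$. By Chebyshev's inequality, with probability at least $1/2$,
\[
 |\imath(x_1,Y)-kI_0|\le C\sqrt k
 \quad\text{and}\quad
 \langle x_1,\tanh Y\rangle\le k(1+\vartheta)/2 .
\]
By the pigeonhole principle, there is $s\in[kI_0-C\sqrt k,\,k\log2]$ such that, with probability at least $c(1+a^2)/\sqrt k$, the second inequality holds and $s\le\imath(x_1,Y)\le s+1+a^2/2$.

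Put $C_0=16/(1-\vartheta)$, and let $N$ be the power of two in $(e^s/(2C_0),\,e^s/C_0]$. For large $k$ we have $1\le N\le2^k$. Write $O(Y)=B_1+B$, where
\[
 B_1=N^{-1}e^{\imath(x_1,Y)},\qquad B=N^{-1}\sum_{j\ge2}e^{\imath(x_j,Y)}.
\]
On the event just described, $C_0\le B_1\le2C_0e^{1+a^2/2}$. Since $\E[B\mid x_1,Y]\le1$, we also have $B\le2$ with conditional probability at least $1/2$. In that case
\[
 \langle x_1,\Delta(Y)\rangle\ge k\,\frac{B_1-B}{B_1+B}-k\,\frac{1+\vartheta}2\ge k\,\frac{1-\vartheta}4 ,
\]
so $Y\in E$. Averaging over codebooks proves the first claim.

For $y\in E$ and $z\le-1$, we have $OL\le C$ and $1-L\gtrsim a\wedge1$. So \eqref{eq:movecode} is at least a constant times $(a\wedge1)^2k(1+a^2)/\sqrt k\ge a^2\sqrt k$.
\end{proof}

\paragraph{An unconstrained code.}
Fix $k$, $\delta$ and $s\in\R$. Let $\mu_0$ be uniform on $[0,n]^k$, and take
\[
 N=\bigl\lceil(1-\delta)\delta^{-1}n^k(2\pi)^{-k/2}e^{-s}\bigr\rceil .
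\]
Let $Y=x_1+Z$, $\Gamma=\|Z\|^2/2$ and $B_j=\exp(s-\|Y-x_j\|^2/2)$, so that $B_1=e^{s-\Gamma}$. We let $n\to\infty$ with the other parameters fixed. With probability tending to one, $Y$ lies in the cube at distance at least $\sqrt n$ from its boundary. Uniformly on that event,
\[
 O(Y)=(1+o(1))\sum_jB_j,\qquad \Delta(Y)=\frac{\sum_jB_j(x_j-Y)}{\sum_jB_j}+o(1).
\]
Put $B=\sum_{j\ge2}B_j(1+\|Y-x_j\|/\sqrt k)$ and let $M>0$. If $B<M$, then up to errors that vanish as $n\to\infty$,
\begin{equation}
 B_1\le O(Y)\le B_1+M,\qquad \|\Delta(Y)\|\ge\frac{B_1\|Z\|-M\sqrt k}{B_1+M}.
 \label{eq:planted}
\end{equation}
For nonnegative $u_j$ we have $\mathbf 1_{\{\sum u_j\ge1\}}\le\sum(u_j\wedge1)$. Apply this to $B/M$ and integrate each $x_j$ over all of $\R^k$. Since $(N-1)n^{-k}\le\delta^{-1}(2\pi)^{-k/2}e^{-s}$, we obtain
\begin{equation}
 \Pr(B\ge M\mid x_1,Z)\le\frac1\delta\,\E\min\Bigl\{e^{\Gamma-s},\ \frac{1+\sqrt{2\Gamma/k}}M\Bigr\}.
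 \label{eq:others}
\end{equation}
For $k\ge2$, the density $\gamma(x)\propto x^{k/2-1}e^{-x}$ of $\Gamma$ is log-concave, with mode $s_0=k/2-1$. By Stirling's formula, $\gamma(x)\sim(\pi k)^{-1/2}$ as $k\to\infty$ when $|x-k/2|=o(\sqrt k)$.

\subsection{Proof of the sharpness theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: Part (a) for bounded $\kappa$.}
The upper bound is Theorem~\ref{thm:upper}, since $\kappa\le\sqrt{3\kappa D}$. Two point masses give $\cM_{D,p}(\eps)\ge\eps^2$, which settles bounded $D$. From now on $k=D-1$ is large. Lemma~\ref{lem:binary} with $a=\eps\wedge k^{1/4}$ gives the lower bound $c\min\{\eps^2\sqrt D,D\}$. This suffices when $\kappa$ is below any fixed universal constant.

\medskip\noindent\textbf{Step 2: Part (a) for large $\kappa$.}
Use the unconstrained code with
\[
 \theta=\sqrt{\kappa/(16k)}\in[1/k,\,1/2],\qquad s=s_0/(1-\theta)\le k,\qquad M=1 .
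\]
Since $(\log\gamma)'(s)=-\theta$, log-concavity gives $\gamma(x)\le\gamma(s)e^{-\theta(x-s)}$ for all $x$. So the expectation in \eqref{eq:others} is at most
\[
 \gamma(s)\Bigl[\int_{-\infty}^0e^{(1-\theta)x}dx+\int_0^\infty\Bigl(1+\sqrt{2(s+x)/k}\Bigr)e^{-\theta x}dx\Bigr]\le C_1\frac{\gamma(s)}\theta .
\]
Set $\delta=2C_1\gamma(s)/\theta$. The same tangent bound at $x=s_0$, together with $s-s_0=\theta s\le\theta k$, gives $\gamma(s_0)e^{-\kappa/16}\le\gamma(s)\le\gamma(s_0)$. Thus $c\kappa^{-1/2}e^{-\kappa/16}\le\delta\le C\kappa^{-1/2}$, and $e^{-\kappa}\le\delta\le1/2$ for large $\kappa$.

We have $|(\log\gamma)'|\le1$ on $[s-3,s]$. By \eqref{eq:others}, the event $\{s-3\le\Gamma\le s-2,\ B<1\}$ therefore has probability at least $c\gamma(s)\asymp\theta\delta$. On it, \eqref{eq:planted} gives $1\le O\le25$ and $\|\Delta\|\gtrsim\sqrt k$.

Move the background by $a=\eps\delta^{-1/p}$, so that $W_p(\mu,\nu_0)\le\eps$. Since $\kappa\le\log(e+1/\eps)$, we have $a\le e^{\kappa/2}/(e^\kappa-e)\le1$. Restricting \eqref{eq:moveback} to $z\le-1$ and taking $n$ large, we find a codebook with
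\[
 \cR(\mu,\nu_0)\gtrsim a^2k\theta\delta\asymp\eps^2\delta^{1-2/p}\sqrt{\kappa k}\ge e^{-1}\eps^2\sqrt{\kappa k}.
\]
The last step uses $1-2/p\le1/\kappa$.

\medskip\noindent\textbf{Step 3: Upper bound in part (b).}
Use the notation of Appendix~\ref{app:upper} with $T=\R^D$ and $\widehat x(y)=y$. Then $S=\|Y-X\|^2-\|Z'\|^2$, and likewise for $S'$. Integrating out $Z'$ in \eqref{eq:identity} gives
\[
 \cR(\mu,\nu)=\E_Q\bigl[\|Y-X'\|^2-D\bigr]+\E_P\bigl[f\,(D-\|Z\|^2)\bigr].
\]
For $0\le\tau\le1/4$ we have $\log\E e^{\tau(\|Z\|^2-D)}\le2D\tau^2$. Taking $\tau=\eps/\sqrt D$ in \eqref{eq:entropy} and using \eqref{eq:K}, we bound the first term by $C\eps\sqrt D$.

For the second term, note that
\[
 -f_-\le f\le\eps^2/2+|\langle h,Z\rangle|+w_+ .
\]
So $f$ is within $L^2(P)$ distance $C\eps$ of a variable with values in $[0,\eps^2/2]$. Hence
\[
 \cR(\mu,\nu)\le\frac{\eps^2}2\,\E(D-\|Z\|^2)_++C\eps\sqrt D .
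\]
The central limit theorem and uniform integrability give $\E(D-\|Z\|^2)_+\sim\sqrt{D/\pi}$.

\medskip\noindent\textbf{Step 4: Lower bound in part (b).}
Use the unconstrained code with $k=D-1$, $s=k/2$, $\delta=1/\eps$ and $M=\eps^2$. Move the code by $a=\eps$. The right side of \eqref{eq:others} is at most $2/\eps$. Since $\eps^2=o(\sqrt k)$, the event
\[
 \bigl\{\eps\le s-\Gamma\le\eps^2/2-\eps^{3/2},\quad B<M,\quad z\le\sqrt\eps/2\bigr\}
\]
has probability $(1+o(1))\eps^2/(2\sqrt{\pi k})$. On it, \eqref{eq:planted} gives $O\to\infty$, $OL\le3e^{-\eps^{3/2}/2}\to0$ and $\|\Delta\|^2\ge(1-o(1))k$, all uniformly. So \eqref{eq:movecode} is at least $(1-o(1))\eps^2\sqrt k/(2\sqrt\pi)$ for some codebook.

\medskip\noindent\textbf{Step 5: Part (c).}
Take $k=1$ and $\delta=\eps^2$. Let $\mu_0$ be the point mass at zero, and use the single codeword $R=\sqrt{2\log((1-\delta)/\delta)}\ge1$. Then $O(y)=e^{Ry}$ and $\Delta=R$. The interval $[0,1/R]$ has $p_\mu$-mass at least $c\delta/R$. With $a=1$ we have $W_2(\mu,\nu_0)\le\eps$, and \eqref{eq:moveback} gives $\cR(\mu,\nu_0)\gtrsim\delta R$. Adding zero coordinates changes neither quantity.
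\end{proof}

\section{Proofs for the Latent Model}
\label{app:latent}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Write $\lambda=\lambda_t$, $\Lambda=\Lambda_t$ and $\eps=\eta\sqrt\lambda$. By \eqref{eq:reduction}, we must show that the largest regret is of order $\eps^2+\min\{\eps^2\sqrt{\cD_t},\cD_t\}$.

\medskip\noindent\textbf{Step 1: Upper bound.}
Cut $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil\Lambda^{1/\beta}\rceil$. On each cube, $\sqrt\lambda\,g$ is within $C_{d,\beta}\Lambda J^{-\beta}\le C_{d,\beta}$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$. This polynomial takes values in the span of its coefficients, which has dimension at most $C_{d,\beta}$. The image of $\sqrt\lambda\,g$ therefore has effective dimension at most $(d/\beta)(\log\Lambda)_++C_{d,\beta}$.

The image also lies in $\R^D$ and in a ball of radius $\sqrt\lambda$. So its effective dimension is at most some $\cD\lesssim_{d,\beta}\cD_t$, and we may take $\cD=2\cD_t$ when $\Lambda\ge\Lambda_*$. Both laws are concentrated on the closed $\eps$-neighborhood of the image, which has effective dimension at most $2\cD+2\eps^2$. Theorem~\ref{thm:upper} with $p=\infty$ bounds the regret by $C\min\{\eps^2\sqrt{\cD},\cD\}$ if $\eps^2\le\cD$, and by $C\eps^2$ otherwise.

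\medskip\noindent\textbf{Step 2: Embedding the binary code.}
Two constant generators give regret $\eps^2$. This proves the lower bound if $\cD_t$ is below a universal constant. It also proves it, with a constant depending on $(d,\beta)$, if $\Lambda<\Lambda_*$. In the remaining case, take the mixture of Lemma~\ref{lem:binary} with
\[
 k=\lfloor\cD_t/4\rfloor\ge k_0,\qquad a=\eps\wedge k^{1/4}.
\]
Let $\mathsf I:\R^{k+1}\to\R^D$ be the isometry that repeats each coordinate $\lfloor D/(k+1)\rfloor$ times, normalizes, and pads with zeros. For $x\in\{\pm1\}^k$ and $0\le a'\le a$, the vector $\mathsf I(x,a')$ has norm at most $\sqrt\lambda$ and entries of size at most $2k/\sqrt D$.

Now put $J=2^{\lceil(k+1)/d\rceil}$ and $\zeta=\Lambda^{-1/(4\beta)}$. Then $J\le4\Lambda^{1/(4\beta)}$, and $J^d$ is a multiple of both $2^{k+1}$ and $2N$. Distribute half of the $J^d$ cubes equally among the vertices of $\{\pm1\}^k$, and the other half equally among the $N$ codewords.

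Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. We require $\chi=1$ outside a set of measure at most $\zeta$, and that derivatives of order $j$ are bounded by $C_{d,j}\zeta^{-j}$. On the cube with lower corner $\mathbf j/J$ and assigned vector $x$, define
\[
 g(u)=\frac{\chi(Ju-\mathbf j)}{\sqrt\lambda}\,\mathsf I(x,0),\qquad
 g'(u)=\frac{\chi(Ju-\mathbf j)}{\sqrt\lambda}\,\mathsf I(x,a'),
\]
where $a'=a$ on codeword cubes and $a'=0$ on background cubes.

Both maps are smooth and bounded by one, and $\|g-g'\|_{L^\infty}\le\eta$. Interpolating between the derivative bounds shows that each coordinate has H\"older radius at most
\[
 C_{d,\beta}\,\frac{k\,(J/\zeta)^\beta}{\sqrt{D\lambda}}\le C_{d,\beta}\,Hk\Lambda^{-1/2}.
\]
Since $k\le(d/\beta)\log\Lambda$, this is at most $H$ once $\Lambda_*$ is large. Thus $g,g'\in\mathcal G$.

\medskip\noindent\textbf{Step 3: Effect of the transition regions.}
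Noise orthogonal to the range of $\mathsf I$ does not affect the posteriors, so we work in $\R^{k+1}$. The two rescaled signals have the form $(x(U),0)$ and $(x(U),a(U))$, where $\|x(U)\|\le\sqrt k$ and $0\le a(U)\le a$. At an observation $(y,z)$, let $\Pi$ be the posterior of $U$ given $y$, and put $L_U=e^{a(U)z-a(U)^2/2}$. The first $k$ coordinates of the two posterior means differ by
\begin{equation}
 \operatorname{Cov}_\Pi(x(U),L_U)\big/\E_\Pi L_U .
 \label{eq:ratio}
\end{equation}
Suppose that $z\le-1$, so that $L\le L_U\le1$ with $L=e^{az-a^2/2}$.

Let $\alpha(y)$ be the posterior probability that the cutoff differs from one, and let $\Pi_0$ be $\Pi$ conditioned on the cutoff being one. Then $\Pi_0$ induces exactly the posterior of Lemma~\ref{lem:binary}. For $y\in E$ we therefore have
\[
 \|\operatorname{Cov}_{\Pi_0}(x(U),L_U)\|=\frac{O(1-L)\|\Delta\|}{(1+O)^2}\gtrsim\frac{(1-L)\sqrt k}O,\qquad
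 \E_{\Pi_0}L_U=\frac{1+OL}{1+O}\lesssim\frac1O .
\]
Passing from $\Pi_0$ to $\Pi$ changes the covariance by at most $6\alpha(1-L)\sqrt k$ and the mean by at most $\alpha$. Recall that $O\le Ce^{a^2/2}$ on $E$. So if $y\in E$ and $\alpha(y)\le c_1e^{-a^2/2}$, with $c_1$ small and universal, then \eqref{eq:ratio} has norm at least $c(a\wedge1)\sqrt k$.

Under $g$ we have $\E\alpha(y)\le\zeta$. By Markov's inequality, the set of such $y$ has probability at least
\[
 c(1-\zeta)\frac{1+a^2}{\sqrt k}-\frac{\zeta e^{a^2/2}}{c_1}.
\]
Since $a^2\le\sqrt k$ and $k\le(d/\beta)\log\Lambda$, the quantity $\zeta\sqrt k\,e^{a^2/2}$ tends to zero as $\Lambda\to\infty$. For large $\Lambda_*$ the probability is thus at least $c(1+a^2)/\sqrt k$. Since $z$ is independent of $y$, the regret is at least a universal constant times $a^2\sqrt k=\min\{\eps^2\sqrt k,k\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
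The construction in \citet[Appendix~B]{hao} provides the following:
\begin{itemize}
\item a surrogate $g^\circ$ with $\|g^\circ\|_{L^\infty}\le2$ and $\|g-g^\circ\|_{L^\infty}\lesssim_{d,\beta}H\sqrt D\,\omega^\beta$;
\item for every $t$, a set $\mathcal K_t$ with $\pi_t^g(\R^D\setminus\mathcal K_t)\lesssim D\omega^{2\beta}$;
\item a network $f_\theta$ with $\|f_\theta(x,t)-m_t^{g^\circ}(x)\|\lesssim_{d,\beta}\sqrt D\,\omega^\beta$ for all $t$ and $x\in\mathcal K_t$.
\end{itemize}
The velocity is $v_\theta=a_tx+b_t\operatorname{clip}_2(f_\theta)$, where $\operatorname{clip}_2$ projects onto the ball of radius two. Integrating separately over $\mathcal K_t$ and its complement gives
\[
 \|v_\theta(\cdot,t)-v_{g^\circ}(\cdot,t)\|_{L^2(\pi_t^g)}^2\lesssim_{d,\beta}b_t^2D\omega^{2\beta}.
\]
The upper bound of Theorem~\ref{thm:latent} with $g'=g^\circ$ and the triangle inequality finish the proof.
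\end{proof}

\end{document}
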